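\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite,enumitem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Near-Optimal Delay Penalty of Thompson Sampling in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze Thompson sampling in $K$-armed bandits whose rewards arrive late or not at all. Experiments have long suggested that it tolerates delay better than upper confidence bound (UCB) policies. Its known guarantees, however, charge a delay $d$ once for every arm, which is the same penalty of order $Kd$ that UCB incurs. We prove that the penalty of unmodified Thompson sampling, with Bernoulli or Gaussian rewards, is $O(d\log K)$. Here $d$ can be a bound on adversarial delays or a quantile of random delays with arbitrary tails. The same bound has the optimal coefficient of $\log T$, and it gives a worst-case regret of $\widetilde O(\sqrt{KT}+d)$. For a constant delay, the worst-case penalty reduces to $d$ times the average gap, which no algorithm can improve. Finally, we show that for general delays the factor $\log K$ is tight for Thompson sampling up to $\log\log K$.
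\end{abstract}

\section{INTRODUCTION}

In a multi-armed bandit, an agent chooses among $K$ actions for $T$ rounds and learns their values only by trying them. The classical theory \cite{lai} assumes that each reward is seen before the next decision. Applications rarely allow this. A clinical trial enrolls new patients while earlier outcomes are pending, and an advertiser shows many ads before learning whether the first one led to a sale. The agent then acts on old information, and may keep playing a bad arm although the evidence against it is already on its way.

Joulani et al.\ \cite{joulani} showed that such delays add a penalty to the regret of UCB policies. For a delay of $d$ rounds and gaps of constant size, their penalty is of order $Kd$. Lancewicki et al.\ \cite{lancewicki} proved that UCB can indeed lose $\Omega(Kd)$. They also showed that successive elimination, which cycles through its remaining arms, pays only $O(d\log K)$, even when $d$ is just a quantile of the delay distribution. Schlisselberg et al.\ \cite{schlisselberg} later designed an algorithm whose penalty scales with the average gap. These algorithms spread their pulls by design, and their bounds do not have the optimal coefficient of $\log T$.

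Our subject is Thompson sampling \cite{thompson}, which plays each arm with its posterior probability of being the best and is asymptotically optimal without delay \cite{kaufmann,ag17}. Chapelle and Li \cite{chapelle} found in experiments that delay hurts it much less than it hurts UCB. Agrawal and Goyal \cite{ag12} closed their 2012 paper by asking for a theoretical justification of this finding. The strongest guarantee we know of is due to Wu and Wager \cite{wu}, who treat i.i.d.\ delays with arbitrary distributions. Their bound charges a delay quantile to every suboptimal arm. It is therefore at least of order $Kd$ for constant gaps, and does not separate the two algorithms.

The question left open is whether Thompson sampling really pays for the delay once per arm. Randomization alone does not settle it. The posterior may concentrate on a small set of bad arms, spend $d$ rounds on them, and then move to another set. An arm that has lost favor may also regain it and waste $d$ more rounds.

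We show that these effects cost only a factor $\log K$, and that nearly all of this factor can occur. Our starting point is the analysis of batched Thompson sampling by Kalkanl{\i} and \"Ozg\"ur \cite{ko}. They track the \emph{measurement effort} of an arm, which is the sum of its selection probabilities, and show that the selection probability decays exponentially in this effort. Their iPASE rule then takes the inverse of a selection probability as the batch length, so that a batch supplies about one unit of effort. Their results are limits for fixed $K$, in which an additive penalty is invisible. We use inverse probabilities as a device of the proof instead. We construct clocks along which all plausible arms gain effort together, so that one wait of $d$ rounds serves all of them. A change of measure then shows that a dismissed arm rarely returns.

\section{PRELIMINARIES}

\subsection{Multi-Armed Bandit with Delayed Feedback}

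There are $K\ge2$ arms with unknown means $\mu_i\in[0,1]$, of which $\mu_1$ is the largest. Let $\Delta_i=\mu_1-\mu_i$. The rewards of arm $i$ are $\mathrm{Bern}(\mu_i)$ in the \emph{Bernoulli model} and $\mathcal N(\mu_i,1)$ in the \emph{Gaussian model}. In either model, $\kl(a,y)$ is the Kullback--Leibler divergence between the reward laws with means $a$ and $y$. If $A_t$ is the arm played in round $t$, the regret is
\[
R(T)=\sum_{t=1}^T\Delta_{A_t}=\sum_{i=1}^K\Delta_iN_i(T),\qquad N_i(T)=\sum_{t=1}^T\one\{A_t=i\}.
\]

Each pull produces one report. It is delivered at the end of the same round, at the end of a later round, or never. The $n$th delivered report of arm $i$ carries the reward $Y_{i,n}$, and these rewards are independent. When delays are independent of rewards, numbering the rewards by arrival in this way loses no generality. We write $O_i(t)$ for the number of reports of arm $i$ delivered before round $t$.

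For the analysis, let $\F_t$ contain the whole table $\{Y_{i,n}\}$ and everything that happens up to the end of round $t$. Fix an integer $d\ge0$ and numbers $\rho_i\in(0,1]$, and put $\rho=\min_i\rho_i$. We assume that there are $\F_t$-measurable marks $B_t\in\{0,1\}$ such that
\begin{equation}\label{delay}
\Prob(B_t=1\mid\F_{t-1},A_t)\ge\rho_{A_t},\quad\text{and if $B_t=1$, the report of round $t$ arrives by the end of round $t+d$.}
\end{equation}
Unmarked reports may arrive at any time or be lost. Let $M_i(t)$ count the marked pulls of arm $i$ in rounds $1,\dots,t$. Condition \eqref{delay} includes two standard settings:
\begin{itemize}
\item Random delays: the delays of arm $i$ are independent copies of $D_i\in\{0,1,\dots,\infty\}$, independent of everything else. Take $\rho_i=\Prob(D_i\le d)$.
\item Bounded delays: an adaptive adversary holds each report for at most $d$ rounds. Take $\rho_i=1$. Batches of length at most $d$ are a special case.
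\end{itemize}
We do not treat delays that reorder an arm's reports according to their values; see \cite{lancewicki,han} for that problem.

\subsection{Thompson Sampling}

Let $S_{i,n}=Y_{i,1}+\dots+Y_{i,n}$, $\bar Y_{i,n}=S_{i,n}/n$ and $\hat\mu_{i,n}=S_{i,n}/(n+1)$. We use the uniform prior in the Bernoulli model and the standard normal prior in the Gaussian model. The posterior after $n$ reports is then
\[
\Pi_{i,n}=\mathrm{Beta}(1+S_{i,n},\,1+n-S_{i,n})\qquad\text{or}\qquad\Pi_{i,n}=\mathcal N\big(\hat\mu_{i,n},\,1/(n+1)\big).
\]
In round $t$ the agent proceeds as follows.
\begin{enumerate}
\item Draw $\theta_i(t)\sim\Pi_{i,O_i(t)}$ for each arm, independently given $\F_{t-1}$.
\item Play $A_t=\arg\max_i\theta_i(t)$.
\item Update the posteriors with the reports that arrive.
\end{enumerate}
The agent knows none of $d$, $\rho_i$ and $T$, and takes no account of pending pulls.

A \emph{level} is a number $y\in(0,1)$ in the Bernoulli model, or $y>0$ in the Gaussian model. For a level $y$, define
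\[
q_{i,n}(y)=\Pi_{i,n}\big((y,\infty)\big),\qquad
w_t(y)=\Prob\Big(\max_j\theta_j(t)\le y\,\Big|\,\F_{t-1}\Big)=\prod_{j=1}^K\big(1-q_{j,O_j(t)}(y)\big).
\]
Each $q_{i,n}(y)$ is $\F_0$-measurable. Arm $i$ is played whenever its sample is the only one above $y$. Hence, as in \cite{ag17},
\begin{equation}\label{select}
\Prob(A_t=i\mid\F_{t-1})\ge w_t(y)\,\frac{q_{i,O_i(t)}(y)}{1-q_{i,O_i(t)}(y)}.
\end{equation}
Throughout, $C$ is a universal constant that may change from line to line, and $Q$ is the standard normal tail function.

\section{MAIN RESULTS}

\subsection{A Regret Bound for General Delays}

Our first result bounds the regret on each instance.

\begin{theorem}\label{main}
Let $0<\epsilon\le1/4$ and $\kappa_i=\kl(\mu_i+\epsilon\Delta_i,\,\mu_1-\epsilon\Delta_i)$. In either model, under \eqref{delay}, Thompson sampling satisfies for every $T$
\[
\Ex[R(T)]\le\sum_{i:\Delta_i>0}\frac{\Delta_i\log T}{\rho_i\kappa_i}+C\,d\log K+\frac{C}{\rho\epsilon^2}\sum_{i:\Delta_i>0}\frac1{\Delta_i}\log^8\frac{K}{\epsilon\Delta_i}.
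\]
\end{theorem}

The horizon appears only in the first term, and $d$ appears only in the second. Since the algorithm does not depend on $d$, the bound holds for all pairs $(d,\{\rho_i\})$ that satisfy \eqref{delay}. For example, with a common delay distribution one may take $d$ to be its median and $\rho_i=1/2$, even if the mean delay is infinite.

Compared with \cite{wu}, Theorem \ref{main} lowers the coefficient of $d$ from order $K$ to order $\log K$, and it does not require i.i.d.\ delays. It also gives the sharp leading term. For random delays with $\Prob(D_i<\infty)>0$, letting $T\to\infty$, then $d\to\infty$ and $\epsilon\to0$, yields
\[
\limsup_{T\to\infty}\frac{\Ex[R(T)]}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\Prob(D_i<\infty)\,\kl(\mu_i,\mu_1)}.
\]
If all delays are finite, this is the constant of Lai and Robbins \cite{lai}, however heavy their tails. We know of no earlier bound, for any algorithm, that combines this constant with a delay penalty sublinear in $K$.

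\subsection{Gap-Free Bounds}

The same analysis gives guarantees that are uniform over instances.

\begin{theorem}\label{worst}
Let $T\ge K$. In either model, under \eqref{delay}, Thompson sampling satisfies
\[
\Ex[R(T)]\le C\,d\log K+C\sqrt{KT/\rho}\,\log^4T.
\]
If every report is delayed by exactly $d$ rounds, where $1\le d\le T$, then
\[
\Ex[R(T)]\le\frac dK\sum_{i=1}^K\Delta_i+C\sqrt{KT}\,\log^4T.
\]
\end{theorem}

The delay term of the second bound is optimal, including its constant. No policy sees a reward in the first $d$ rounds, so its regret in those rounds, averaged over relabelings of the arms, is exactly $\frac dK\sum_i\Delta_i$. We have not optimized the logarithmic powers in the terms that do not involve $d$. For $d=0$, smaller powers are known \cite{ag17}.

\subsection{Dependence on the Number of Arms}

For general delays, the factor $\log K$ reflects the behavior of the algorithm.

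\begin{theorem}\label{lower}
Fix $a\ge1$, let $K$ be large enough, and put $d=\lceil K\log^aK\rceil$. Consider the Bernoulli model with $\mu_1=1/2$ and $\mu_2=\dots=\mu_K=0$. There are delays, independent of the rewards and satisfying \eqref{delay} with $\rho=1/2$, and a horizon $T\le K^2$, such that Thompson sampling has
\[
\Ex[R(T)]\ge\frac{d\log K}{10(a+5)\log\log K}.
\]
\end{theorem}

On these instances, the first and third terms of Theorem \ref{main} with $\epsilon=1/4$ are $O(K\log^8K)$. This is $o(d)$ for $a>8$. The coefficient of $d$ in Theorem \ref{main} is therefore tight up to $\log\log K$. Since $a$ is arbitrary, allowing larger logarithmic powers in the other terms would not change this.

\section{COMPARISON WITH INDEX POLICIES}

The question in \cite{ag12} also calls for a lower bound on the competing algorithms. For UCB such a bound is due to \cite{lancewicki}. We record a short variant that does not depend on the form of the index or on tie breaking.

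An \emph{index policy} pulls each arm once and afterwards maximizes $f_t(O_i(t),\bar Y_{i,O_i(t)})$, where each $f_t$ is strictly increasing in its second argument. The usual UCB rules, computed from the delivered rewards, are of this type.

\begin{proposition}\label{index}
Consider the Gaussian model with $\mu_1=1$ and all other means $0$. Let the reports arrive at the ends of batches, the first of length $K$ and the others of length $d\ge K$. Every index policy has $\Ex[R(Kd)]\ge(K-1)d/5$.
\end{proposition}
\begin{IEEEproof}
Among the arms with exactly one report, only the one with the largest reward can be played. So at most one arm leaves this set in each batch, in decreasing order of $Y_{i,1}$. If $H$ arms have $Y_{i,1}>Y_{1,1}$, then arm 1 is not played in the $H$ batches after the first. Finally, $\Ex[H]=(K-1)Q(1/\sqrt2)\ge(K-1)/5$.
\end{IEEEproof}

On the same problem, Theorem \ref{main} bounds the regret of Thompson sampling by $O(d\log K+K\log^8K)$. For $d\ge K\log^7K$, it thus beats every index policy by a factor of order $K/\log K$.

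\section{PROOF OF THEOREM \ref{main}}\label{proofmain}

We treat arms with comparable gaps together. Fix $\Delta\in\{1/2,1/4,\dots\}$ such that the class $G=\{i:\Delta<\Delta_i\le2\Delta\}$ is nonempty, and put
\[
k=|G|,\qquad\lambda=\log(4K/\Delta),\qquad\eta=\epsilon\Delta.
\]
Note that $\Delta<\mu_1$, so $\eta\le\min\{\mu_1/4,1/8\}$. The proof rests on three results, all established in Appendix \ref{selection}.

\begin{enumerate}[label=(\roman*)]
\item For $i\in G$, let $L_i$ be the least positive integer such that $q_{i,n}(\mu_1-\eta)\le1/T$ for all $n\ge L_i$. Then
\[
\Ex[L_i]\le\frac{\log T}{\kappa_i}+\frac3{\eta^2}.
\]
\end{enumerate}
Thus $L_i$ is the number of reports needed to rule out arm $i$. It does not depend on the delays.

\begin{enumerate}[label=(\roman*),start=2]
\item The rounds in which all samples are low satisfy
\[
\Ex\sum_{t=1}^Tw_t(\mu_1-\eta)\le Cd+\frac{C\log^5(1/\eta)}{\rho\eta^2}.
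\]
\end{enumerate}
This controls the time lost to underestimating the best arm. The last result controls the pulls made while the decisive reports are in transit.

\begin{enumerate}[label=(\roman*),start=3]
\item \begin{proposition}\label{overshoot}
For $i\in G$, let $\mathcal W_i\subseteq\{1,\dots,T\}$ be random sets with $|\mathcal W_i|\le d$ and $\{t\in\mathcal W_i\}\in\F_{t-1}$. Then
\[
\Ex\sum_{i\in G}\sum_{t\in\mathcal W_i}\one\{A_t=i,\ \theta_i(t)>\mu_1-\Delta/2\}\le C\lambda\log(2/\Delta)\Big(d+\frac{k\lambda^6}{\rho\Delta^2}\Big).
\]
\end{proposition}
\end{enumerate}

The sets $\mathcal W_i$ may be disjoint, so the trivial bound here is $kd$. The idea behind the improvement is to sort the pulls by the value of the winning sample. Take two close levels $y<y'$ and regard $\sum_tw_t(y')$ as a clock. This clock counts, in expectation, the rounds won by a sample below $y'$. By \eqref{select}, every arm whose tail probability at $y'$ is at least $u$ also gains measurement effort at rate $u$ or more along it.

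Suppose that $n_0$ reports suffice to push a tail probability below $u$. After about $n_0/u$ units of the clock and one wait of $d$ rounds, this has happened for \emph{all} arms of $G$. We choose $u$ so that, from then on, the largest tail probability that an arm ever has at $y$ is $O(1/k)$ in expectation. The $k$ windows then cost $O(d)$ together. The number of level pairs needed accounts for the logarithmic factor.

We now deduce the theorem. Every pull of an arm $i\in G$ in a round $t\le T$ is of at least one of four kinds.
\begin{enumerate}[label=(\alph*)]
\item $M_i(t-1)<L_i$. At most $L_i$ such pulls are marked. Since $L_i$ is $\F_0$-measurable, \eqref{delay} shows that their expected number is at most $\Ex[L_i]/\rho_i$.
\item $\theta_i(t)\le\mu_1-\eta$. All samples are then at most $\mu_1-\eta$, so (ii) bounds the expected number of these pulls for the whole class.
\item $\theta_i(t)>\mu_1-\eta$ and $O_i(t)\ge L_i$. By the definition of $L_i$, their expected number is at most $1$.
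\item $\theta_i(t)>\mu_1-\eta$ and $t\in\mathcal W_i:=\{t\le T:M_i(t-1)\ge L_i>O_i(t)\}$. This set lies in the $d$ rounds after the $L_i$th marked pull, so Proposition \ref{overshoot} applies.
\end{enumerate}
Multiply by the gaps, which are at most $2\Delta$, and use (i). Each of $\lambda$, $\log(2/\Delta)$ and $\log(1/\eta)$ is at most $\log(K/(\epsilon\Delta))$. We obtain
\begin{equation}\label{class}
\sum_{i\in G}\Delta_i\Ex[N_i(T)]\le\sum_{i\in G}\frac{\Delta_i\log T}{\rho_i\kappa_i}+Cd\,\Delta\log\frac2\Delta\log\frac{4K}\Delta+\frac{Ck}{\rho\epsilon^2\Delta}\log^8\frac K{\epsilon\Delta}.
\end{equation}
Now sum over $\Delta=2^{-l}$, $l\ge1$. The middle terms total at most $Cd\sum_l2^{-l}(l+1)(l+\log 4K)\le Cd\log K$. In the last terms we use $\Delta\ge\Delta_i/2$. This proves Theorem \ref{main}.

\appendix

\subsection{OUTLINE}
\begin{enumerate}
\item Section \ref{tools} collects inequalities for divergences, sample means and posterior tails.
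\item Section \ref{selection} proves the three results used in Section \ref{proofmain}.
\item Sections \ref{proofworst} and \ref{prooflower} prove Theorems \ref{worst} and \ref{lower}.
\end{enumerate}

\subsection{TECHNICAL TOOLS}\label{tools}

This section concerns a single arm with mean $\mu\ge0$, so we drop the arm index. Three functions let us handle both models at once:
\[
\begin{array}{l|ccc}
&V(y)&g(y)=e^{-\kl(0,y)}&h(y)\\\hline
\text{Bernoulli}&y(1-y)&1-y&-\log(1-y)\\
\text{Gaussian}&1&e^{-y^2/2}&y
\end{array}
\]
We write $\kl_<(a,y)=\kl(a,y)\one\{a<y\}$ and $\kl_>(a,y)=\kl(a,y)\one\{a>y\}$. Both are convex in $a$.

\subsubsection{Divergence Bounds}
We have $\kl(a,y)=\int_a^y(s-a)/V(s)\,ds$. Together with the $\chi^2$ bound in the Bernoulli model, this gives
\begin{equation}\label{quad}
\frac{(a-y)^2}{2\max V}\le\kl(a,y)\le\frac{(a-y)^2}{V(y)},
\end{equation}
where the maximum is over the interval between $a$ and $y$. The next lemma compares two close levels.

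\begin{lemma}\label{step}
Let $y<y'$ be levels above $\mu$ with $h(y')-h(y)\le\gamma\,(h(y)-h(\mu))$, where $\gamma\le1$. Then for every $a$,
\[
\kl_<(a,y')-\kl_<(a,y)\le8\gamma\max\{\kl_<(a,y),\,\kl_>(a,\mu)\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $f_a(s)$ be the derivative of $s\mapsto\kl(a,h^{-1}(s))$. It equals $1-a/(1-e^{-s})$ or $s-a$. In both models it is concave in $s$, decreasing in $a$, and nonnegative for $s>h(a)$. Concavity gives $\int_{h(a)}^sf_a\ge\frac12(s-h(a))f_a(s)$. Hence $\kl(a,h^{-1}(s))/(s-h(a))^2$ is nonincreasing for $s>h(a)$.

Define $\nu$ by $h(\nu)=(h(\mu)+h(y))/2$. If $a\le\nu$, then $h(y')-h(a)\le(1+2\gamma)(h(y)-h(a))$, and so
\[
\kl(a,y')\le(1+2\gamma)^2\kl(a,y)\le(1+8\gamma)\kl(a,y).
\]
Now let $a>\nu$. The left side of the lemma is the integral of $\max\{f_a,0\}$ over $[h(y),h(y')]$. It is nonincreasing in $a$, hence at most $8\gamma\,\kl(\nu,y)$. Since $f_\nu$ is concave and vanishes at $h(\nu)$, we have $f_\nu(h(\nu)+s)\le-f_\nu(h(\nu)-s)$. Integrating over $0<s<h(y)-h(\nu)$ gives $\kl(\nu,y)\le\kl(\nu,\mu)\le\kl(a,\mu)$.
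\end{IEEEproof}

\subsubsection{Deviation Bounds}
The maximal form of the Chernoff bound states that, for $N,\kappa>0$,
\begin{equation}\label{chernoff}
\Prob\big(\exists\,n\ge N:\ \kl_<(\bar Y_n,\mu)\ge\kappa\big)\le e^{-N\kappa}.
\end{equation}
Peeling as in \cite{gc} then gives, for $N\ge1$ and every real $z$,
\begin{equation}\label{peel}
\Prob\Big(\max_{0\le n\le N}n\,\kl_<(\bar Y_n,\mu)\ge z\Big)\le\big(1+2\max\{z,0\}\log N\big)e^{1-z},
\end{equation}
where the term $n=0$ is $0$. Indeed, the bound is trivial for $z<1$. For $z\ge1$, cover $[1,N]$ by at most $1+2z\log N$ intervals of the form $[x,(1+1/z)x]$. By \eqref{chernoff}, each contributes at most $e^{-z/(1+1/z)}\le e^{1-z}$. Both inequalities also hold with $\kl_>$.

\subsubsection{Posterior Tail Bounds}
Let $\Sigma_m^y$ be a sum of $m$ independent rewards with mean $y$, and let $F_m^y$ be its distribution function. In both models,
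\begin{equation}\label{dual}
q_n(y)=F_{n+1}^y(S_n).
\end{equation}
This is the usual beta--binomial identity in the Bernoulli model and a direct computation in the Gaussian model.

Let $s$ be real in the Gaussian model and $s\in\{0,\dots,m-1\}$ in the Bernoulli model. With $\Gamma=m\,\kl_<(s/m,y)$,
\begin{equation}\label{tail}
\frac{e^{-\Gamma}}{5\sqrt{1+\Gamma}}\le Q(\sqrt{2\Gamma})\le F_m^y(s)\le e^{-\Gamma},\qquad1-F_m^y(s)\le e^{-m\,\kl_>(s/m,y)}.
\end{equation}
The upper bounds are Chernoff's. The first inequality follows from $Q(z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ for $z\ge0$. The second is immediate in the Gaussian model, and for $s=0$ in the Bernoulli model. For $1\le s<m$ it follows from the theorem of Zubkov and Serov \cite{zs}, which gives
\[
\Prob(\mathrm{Bin}(m,y)\le s)\ge Q\Big(\mathrm{sign}(y-s/m)\sqrt{2m\,\kl(s/m,y)}\Big).
\]
Thus \eqref{tail} bounds $q_n(y)$ on both sides in terms of
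\[
\Gamma_n(y)=(n+1)\,\kl_<(\hat\mu_n,y).
\]
This plays the role, at finite sample sizes, of the exponential law for selection probabilities in \cite{ko}. Since $\hat\mu_n$ is a convex combination of $\bar Y_n$ and $0$, we also have
\begin{equation}\label{convex}
\Gamma_n(y)\le n\,\kl_<(\bar Y_n,y)+\log\frac1{g(y)},\qquad(n+1)\,\kl_>(\hat\mu_n,\mu)\le n\,\kl_>(\bar Y_n,\mu).
\end{equation}

\begin{lemma}\label{lr}
Let $y>\mu$ be a level. Let $Z_n$ be the likelihood ratio of the first $n$ rewards under mean $\mu$ with respect to mean $y$. Then $Z_n\,q_n(y)\le g(y)/g(\mu)$.
\end{lemma}
\begin{IEEEproof}
Let $\psi(s)$ be the same likelihood ratio for $n+1$ rewards with sum $s$. It is nonincreasing in $s$, so \eqref{dual} gives $1=\Ex[\psi(\Sigma_{n+1}^y)]\ge\psi(S_n)q_n(y)$. Appending a zero reward to the sample shows that $\psi(S_n)=Z_n\,g(\mu)/g(y)$.
\end{IEEEproof}

\subsection{ACTION SELECTION UNDER DELAY}\label{selection}

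We keep the notation $G,k,\Delta,\lambda,\eta$ of Section \ref{proofmain}.

\subsubsection{Proof of (i)}
Let $\Xi$ be the last $n\ge1$ with $\bar Y_{i,n}\ge\mu_i+\eta$, or $0$ if there is none. Since $V\le1$, \eqref{quad} and \eqref{chernoff} give $\Prob(\Xi\ge n)\le e^{-n\eta^2/2}$. Hence $\Ex[\Xi]\le2/\eta^2$. For $n>\Xi$ we have $\hat\mu_{i,n}\le\mu_i+\eta$. As $\eta<\epsilon\Delta_i$, \eqref{tail} then gives $q_{i,n}(\mu_1-\eta)\le e^{-n\kappa_i}$. Therefore $L_i\le\Xi+1+(\log T)/\kappa_i$, which proves (i).

\subsubsection{Proof of (ii)}
Here we drop the index of arm 1 and write
\[
y=\mu_1-\eta,\qquad g=g(y),\qquad r_n=\frac{1-q_n(y)}{q_n(y)}.
\]
In both models $\eta\le g\le1$, and $V(s)\le2g$ for $s\ge y$.

\begin{lemma}\label{odds}
For all $n\ge0$,
\[
\Ex[r_n]\le C\Big(\frac1g+\frac1{(n+1)\eta^2}\Big)e^{-n\eta^2/(64g)}.
\]
\end{lemma}
\begin{IEEEproof}
For $n=0$, $q_0(y)$ equals $g$ or is at least $Q(1)$. Let $n\ge1$ and $m=n+1$.

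First consider the event $\hat\mu_n\ge y$. There $q_n(y)\ge1/2$, so $r_n\le2(1-q_n(y))\le1$. This suffices if $n<4/\eta$, because then $n\eta^2/g\le4$. Let $n\ge4/\eta$. By \eqref{quad} and \eqref{chernoff}, $\bar Y_n>\mu_1-\eta/4$ outside an event of probability $e^{-n\eta^2/(64g)}$. In that case $\hat\mu_n\ge y+\eta/2$, and \eqref{tail} gives $r_n\le2e^{-n\eta^2/(16g)}$.

The event $\hat\mu_n<y$ contributes at most $\Ex[\one\{S_n<my\}/F(S_n)]$, where $F=F_m^y$. The integrand is nonincreasing in $S_n$, so we may lower the true mean to $\mu'=y+\eta/2$. On $[y,\mu']$ we have $V(y)/2\le V\le2V(y)$. Hence $\vartheta=\int_y^{\mu'}ds/V(s)$ satisfies
\[
\frac\eta{4V(y)}\le\vartheta\le\frac\eta{V(y)},\qquad\vartheta y\le1.
\]
The density of $\Sigma_n^{\mu'}$ with respect to $\Sigma_n^y$ at $s$ is
\[
e^{\vartheta(s-ny)-n\kl(y,\mu')}\le e^{1-\vartheta(my-s)}e^{-n\eta^2/(16g)}.
\]
The density of $\Sigma_n^y$ with respect to $\Sigma:=\Sigma_m^y$ is at most $2/g$. In the Bernoulli model this holds because the last reward is zero with probability $g$. In the Gaussian model it follows from $(s-my)^2/m\le(s-ny)^2/n+y^2$. The contribution is thus at most
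\begin{equation}\label{lowpart}
\frac{2e}g\,e^{-n\eta^2/(16g)}\int_0^\infty\vartheta e^{-\vartheta v}\,\Ex\Big[\frac{\one\{my-v\le\Sigma<my\}}{F(\Sigma)}\Big]dv.
\end{equation}
On the event in the numerator, \eqref{quad} and \eqref{tail} give $\log(1/F(\Sigma))\le2+2v^2/(mV(y))$. Also $\Prob(1/F(\Sigma)\ge x)\le1/x$ for $x\ge1$. So the expectation in \eqref{lowpart} is at most $3+2v^2/(mV(y))$. The integral is then at most
\[
3+\frac4{mV(y)\vartheta^2}\le3+\frac{128g}{m\eta^2},
\]
which completes the proof.
\end{IEEEproof}

Put $n_1=\lceil256\,g\,\eta^{-2}\log(1/\eta)\rceil$. Lemma \ref{odds} implies
\begin{equation}\label{sums}
\sum_{n\ge0}\Ex[r_n]\le\frac{C\log(1/\eta)}{\eta^2},\qquad\sum_{n\ge n_1}\Ex[r_n]\le C.
\end{equation}
Let $r^*=\max_{n<n_1}r_n$, $\Gamma^*=\max_{n<n_1}\Gamma_n(y)$ and $z_0=\log(e+\rho d)$. By \eqref{convex}, \eqref{peel} and $y<\mu_1$,
\[
\Prob(\Gamma^*\ge z)\le C(1+z)\log(1/\eta)\,e^{-z}/g\qquad(z\ge0).
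\]
With $\varphi(z)=5\sqrt{1+z}\,e^z$, \eqref{tail} gives $\min\{r^*,\rho d\}\le\varphi(\min\{\Gamma^*,z_0\})$. Therefore
\begin{equation}\label{trunc}
\Ex[\min\{r^*,\rho d\}]\le5+\int_0^{z_0}\varphi'(z)\Prob(\Gamma^*\ge z)\,dz\le\frac{Cz_0^3\log(1/\eta)}g.
\end{equation}

We turn to the rounds. By \eqref{select}, \eqref{delay} and the definition of $w_t$,
\[
w_t(y)\le\frac{r_{O_1(t)}}\rho\,\Prob(A_t=1,B_t=1\mid\F_{t-1}),\qquad w_t(y)\le\min\{1,r_{O_1(t)}\}.
\]
Condition on $\F_0$. The rounds with $O_1(t)=n$ form an interval, which ends at most $d$ rounds after its first marked pull of arm 1. Use the first bound up to and including that pull, and the second bound afterwards. The interval then contributes at most
\[
r_n/\rho+d\min\{1,r_n\}
\]
to the expected sum of $w_t(y)$. For $n\ge n_1$ we bound this by $(1/\rho+d)r_n$. For $n<n_1$ with $r_n>\rho d$ we bound it by $2r_n/\rho$.

The remaining values of $n$ are handled together. Their rounds up to the $n_1$th marked pull of arm 1 contribute at most $n_1\min\{r^*,\rho d\}/\rho$. At most $d$ later rounds have $O_1(t)<n_1$. Taking expectations and using \eqref{sums} and \eqref{trunc},
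\[
\Ex\sum_{t=1}^Tw_t(y)\le Cd+\frac{C\alpha z_0^3}\rho,\qquad\alpha=\frac{\log^2(1/\eta)}{\eta^2}.
\]
If $\rho d\le\alpha^2$, then $z_0\le C\log(1/\eta)$. Otherwise $\alpha z_0^3\le\sqrt{\rho d}\,\log^3(e+\rho d)\le C\rho d$. In both cases (ii) follows.

\subsubsection{Proof of Proposition \ref{overshoot}}
Let $\bar\mu=\mu_1-\Delta$ and $\bar g=g(\bar\mu)$. In both models, for every $i\in G$,
\begin{equation}\label{gbar}
\mu_i<\bar\mu,\qquad\Delta\le\bar g\le g(\mu_i)\le1,\qquad V(s)\le2\bar g\ \text{ for }s\ge\mu_i.
\end{equation}
Define
\[
b=\log\frac{k\lambda^4}{\bar g},\qquad\gamma=\frac{\log\lambda}{8b},\qquad n_0=\Big\lceil\frac{64\,b\,\bar g}{\Delta^2}\Big\rceil.
\]
Since $\lambda\ge\log16>e$, we have $4\le b\le3\lambda$, $\gamma\le1/32$ and $\log n_0\le C\lambda$. For a level $y'$, let
\[
\sigma_i(y')=\min\big\{n\ge0:\ \Gamma_{i,n}(y')\ge b\ \text{ or }\ n=n_0\big\}.
\]
Call round $t$ \emph{early for $y'$} if $O_i(t)<\sigma_i(y')$ for some $i\in G$. The first lemma shows that the whole class leaves this stage after a single wait of $d$ rounds.

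\begin{lemma}\label{clock}
For every level $y'$,
\[
\Ex\sum_{t=1}^Tw_t(y')\,\one\{t\text{ is early for }y'\}\le d+\frac{Ck\lambda^6}{\rho\Delta^2}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\sigma_i=\sigma_i(y')$, $w_t=w_t(y')$ and $u=Q(\sqrt{2b})$. By \eqref{tail}, $q_{i,n}(y')\ge u$ for $n<\sigma_i$. Say that arm $i$ is open in round $t\le T$ if $O_i(t)<\sigma_i$ and $M_i(t-1)<\sigma_i$. This event is in $\F_{t-1}$, and the open rounds form an initial interval $1,\dots,\tau_i$, possibly empty.

In an open round, \eqref{select} and \eqref{delay} show that a marked pull of arm $i$ has conditional probability at least $\rho uw_t$. A Bernoulli variable $\xi$ with mean $p$ satisfies $\Ex[2^{-\xi}]\le e^{-p/2}$. Hence
\[
2^{-M_i(t\wedge\tau_i)}\exp\Big(\frac{\rho u}2\sum_{s\le t\wedge\tau_i}w_s\Big)
\]
is a supermartingale starting at $1$. Put $W_i=\sum_{s\le\tau_i}w_s$. As $M_i(\tau_i)\le n_0$, we get $\Ex[e^{\rho uW_i/2}]\le2^{n_0}$. By Jensen's inequality,
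\[
\Ex\Big[\max_{i\in G}W_i\Big]\le\frac2{\rho u}\log\sum_{i\in G}\Ex[e^{\rho uW_i/2}]\le\frac{2(n_0+\log k)}{\rho u}\le\frac{Ck\lambda^6}{\rho\Delta^2}.
\]
The last step uses $n_0+\log k\le C\lambda\bar g/\Delta^2$ and $1/u\le C\sqrt\lambda\,k\lambda^4/\bar g$.

Finally, \eqref{delay} gives $O_i(t)\ge\sigma_i$ whenever $\tau_i+d<t\le T$. So at most $d$ rounds after $\max_i\tau_i$ are early, and each has $w_t\le1$.
\end{IEEEproof}

The second lemma shows that an arm rarely becomes plausible again, even at a slightly lower level.

\begin{lemma}\label{return}
Let $i\in G$, and let $\mu_1-\Delta/2\le y<y'$ be levels with $h(y')-h(y)\le\gamma\,(h(y)-h(\bar\mu))$. Then
\[
\Ex\Big[\sup_{n\ge\sigma_i(y')}q_{i,n}(y)\Big]\le\frac Ck.
\]
\end{lemma}
\begin{IEEEproof}
We drop the arm index from the statistics and write $\sigma=\sigma_i(y')$.

\emph{Large $n$.} Put $x=\mu_1-3\Delta/4$. By \eqref{quad} and \eqref{gbar}, both $\kl(x,\mu_i)$ and $\kl(x,y)$ are at least $\Delta^2/(64\bar g)\ge b/n_0$. By \eqref{chernoff}, with probability at least $1-e^{-b}$ we have $\hat\mu_n\le x$ for all $n\ge n_0$. In that case $q_n(y)\le e^{-b}$ for these $n$. Thus
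\[
\Ex\Big[\sup_{n\ge n_0}q_n(y)\Big]\le2e^{-b}\le2/k.
\]

\emph{From $y'$ to $y$.} Let $E$ be the event that $(n+1)\kl_>(\hat\mu_n,\mu_i)\le b$ for all $n\le n_0$. By \eqref{convex} and \eqref{peel}, $\Prob(E^c)\le C\lambda^2e^{-b}\le C/k$. Let $\sigma'$ be the first $n$ with $\Gamma_n(y)\ge b-\log\lambda$. On $E\cap\{\sigma<n_0\}$ we have $\sigma'\le\sigma$. Otherwise Lemma \ref{step}, applied with $\mu=\mu_i$, would give
\[
\Gamma_\sigma(y')<b-\log\lambda+8\gamma b=b,
\]
contrary to the definition of $\sigma$. It remains to bound the mean of $q^*=\max_{\sigma'\le n\le n_0}q_n(y)$, where an empty maximum is $0$.

\emph{Change of measure.} Let $\Prob_y$ be the law under which the rewards of this arm have mean $y$. By \eqref{convex}, and \eqref{peel} with $z=b-\log\lambda+\log g(y)$,
\[
\Prob_y(\sigma'\le n_0)\le\frac{C\lambda^3e^{-b}}{g(y)}.
\]
For $0<v\le1$, let $\tau$ be the first $n\ge\sigma'$ with $q_n(y)\ge v$. This is a stopping time of the reward sequence, and Lemma \ref{lr} gives $Z_\tau\le g(y)/(\bar gv)$. Consequently,
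\[
\Prob(q^*\ge v)=\Ex_y\big[Z_\tau\one\{\tau\le n_0\}\big]\le\frac{g(y)}{\bar gv}\,\Prob_y(\sigma'\le n_0)\le\frac C{k\lambda v}.
\]
Integrating over $v\in[1/k,1]$ gives $\Ex[q^*]\le1/k+C\log k/(k\lambda)\le C/k$.
\end{IEEEproof}

To combine the lemmas, let $y_0=\mu_1-\Delta/2$ and define levels $y_j$ by
\[
h(y_j)-h(\bar\mu)=(1+\gamma)^j\big(h(y_0)-h(\bar\mu)\big).
\]
Let $J$ be the first $j\ge1$ with $h(y_j)\ge b$. Since $h(y_0)-h(\bar\mu)\ge\Delta/2$ and $h(\bar\mu)\ge0$,
\[
J\le1+\frac2\gamma\log\frac{2b}\Delta=1+\frac{16b}{\log\lambda}\Big(\log b+\log\frac2\Delta\Big)\le C\lambda\log\frac2\Delta.
\]
Moreover $\Gamma_{i,0}(y_J)=\kl(0,y_J)\ge b$, so no round is early for $y_J$. Split $(y_0,\infty)$ into the cells $I_j=(y_{j-1},y_j]$ for $1\le j<J$ and $I_J=(y_{J-1},\infty)$.

Fix $j$ and consider the pulls counted in Proposition \ref{overshoot} whose winning sample lies in $I_j$. If such a pull occurs in a round that is early for $y_j$, then $j<J$ and all samples are at most $y_j$. Lemma \ref{clock} bounds the expected number of these pulls by $d+Ck\lambda^6/(\rho\Delta^2)$.

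In any other round, $\theta_i(t)\in I_j$ has conditional probability at most $\sup_{n\ge\sigma_i(y_j)}q_{i,n}(y_{j-1})$. Each $\mathcal W_i$ is predictable and has at most $d$ elements. Lemma \ref{return} therefore bounds the expected number of the remaining pulls by $k\cdot d\cdot C/k=Cd$. Summing over the $J$ cells proves Proposition \ref{overshoot}.

\subsection{PROOF OF THEOREM \ref{worst}}\label{proofworst}

\subsubsection{General Delays}
Take $\epsilon=1/4$, so that $\kappa_i\ge\Delta_i^2/8$ by \eqref{quad}. Let $\delta=\sqrt{K/(\rho T)}\log^4T$. The classes with $\Delta\le\delta$ cause regret at most $2\delta T$ in total. For the other classes, $\log(4K/\Delta)\le C\log T$. The first and last terms of \eqref{class} thus sum to at most $CK\log^8T/(\rho\delta)$ over these classes. The middle terms sum to at most $Cd\log K$. This proves the first bound.

\subsubsection{Constant Delay}
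Now $\rho=1$. No report is available in rounds $1,\dots,d+1$, so these pulls are independent and uniform. They cost at most $1+\frac dK\sum_i\Delta_i$ in expectation.

In round $t=d+1+s$ with $s\ge1$, the reports of the first $s'=\min\{s,d\}$ rounds have arrived. We claim that outside an event of probability $C/T$, for all arms $i$ and all such $t\le T$,
\[
O_i(t)\ge\frac{s'}{2K}\ \text{ if }s'\ge24K\log T,\qquad|\theta_i(t)-\mu_i|\le C\sqrt{\frac{\log T}{O_i(t)+1}}.
\]
The first statement is the Chernoff bound for $\mathrm{Bin}(s',1/K)$. For the second, apply \eqref{chernoff} to each $\bar Y_{i,n}$ with $n\le T$, and \eqref{tail} or the Gaussian tail bound to each sample. This involves $O(KT)$ events, each of which can be given probability at most $T^{-3}$. Since $K\le T$, the claim follows.

The exceptional event costs at most $C$. Outside it, $\theta_{A_t}(t)\ge\theta_1(t)$ and $\Delta_{A_t}\le1$ imply
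\[
\Delta_{A_t}\le C\sqrt{K\log T/s'}.
\]
The rounds with $s\le d$ therefore cost at most $C\sqrt{Kd\log T}$. Later rounds use only classes with $\Delta<\delta':=C\sqrt{K\log T/d}$. We bound the regret of these classes as for general delays. The middle terms of \eqref{class} are now needed only for $\delta<\Delta<\delta'$, where they total at most
\[
Cd\,\delta'\log^2T\le C\sqrt{Kd}\,\log^3T.
\]
Since $d\le T$, the second bound follows.

\subsection{PROOF OF THEOREM \ref{lower}}\label{prooflower}

We arrange that many groups of bad arms have slightly different numbers of reports. The algorithm then spends a full batch on each group. All limits are taken as $K\to\infty$ with $a$ fixed.

\subsubsection{Construction}
Let
\[
m=\Big\lfloor\frac{\log K}{4(a+5)\log\log K}\Big\rfloor,\qquad k=\lceil K/m^2\rceil.
\]
Divide the suboptimal arms into $m$ groups of size at least $K/(2m)$, labeled $n=m,\dots,2m-1$. Reports arrive at the ends of batches. The initial batch has length $2mK\le d$. It is followed by $m$ batches of length $d$, also labeled $n=m,\dots,2m-1$. The horizon is $T=2mK+md\le K^2$.

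In the initial batch, each report of an arm in group $n$ is kept with probability $n/(2m)\ge1/2$, independently, and is lost otherwise. No other report is lost. Thus \eqref{delay} holds with $\rho=1/2$.

Pulls in the initial batch are independent and uniform. An arm of group $n$ therefore receives a binomial number of reports with mean $n$. By Stirling's formula, this number equals $n$ with probability at least $1/(4\sqrt m)$. The number of such arms in the group has mean at least $K/(8m^{3/2})$, and one round changes it by at most $2$. By the bounded differences inequality, with probability $1-o(1)$ every group $n$ contains a set $U_n$ of $2k$ arms with exactly $n$ reports. With probability $1-o(1)$, arm 1 also receives at least $m$ reports. We fix the pulls and losses of an initial batch with these properties.

\subsubsection{The Groups Are Explored One at a Time}
Call batch $n$ \emph{good} if all earlier labeled batches are good and at least $k$ arms of $U_n$ still have exactly $n$ reports when it starts.

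All rewards of these $k$ arms are zero. In each round of a good batch, their values $(1-\theta_i(t))^{n+1}$ are therefore independent and uniform on $[0,1]$. Let $U$ be their minimum, so that $\Ex[U^2]\le2/k^2$. A suboptimal arm with at least $n+1$ reports has tail probability at most $(1-y)^{n+2}$ at level $y$. It beats all $k$ samples with probability at most
\[
\Ex\big[U^{1+1/(n+1)}\big]\le2k^{-1-1/(2m)}\le\frac{2m^2}K(\log K)^{-(a+5)}.
\]
Here we used Jensen's inequality, $n+1\le2m$, $k\ge\sqrt K$ and the choice of $m$. Such an arm is thus pulled during the batch with probability at most $4\log^{-3}K$.

If $n'$ is the first batch that is not good, then more than $k$ of the $2k$ arms of $U_{n'}$ were pulled in good batches $n<n'$. By Markov's inequality, this has probability at most $8m\log^{-3}K$. A union bound over $n'$ shows that all $m$ batches are good with probability $1-o(1)$.

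\subsubsection{The Regret}
In a round of a good batch, the probability that none of the $k$ samples exceeds $3/4$ is at most $\exp(-k16^{-m})=o(1)$. The probability that the sample of arm 1 exceeds $3/4$ is at most $\Ex[\sup_{n\ge m}q_{1,n}(3/4)]$. This is $o(1)$ by \eqref{chernoff} and \eqref{tail}, because $\mu_1=1/2$.

Hence $\Prob(A_t=1)=o(1)$ uniformly over the last $md$ rounds, and $\Ex[R(T)]\ge(1/2-o(1))\,md$. For large $K$, this is at least the bound stated in Theorem \ref{lower}.

\end{document}
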